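\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{Distributed Sparse Identification for Stochastic Dynamic Systems\\ under Arbitrarily Slow Cooperative Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how a sensor network can find the zero entries of an $m$-dimensional parameter when the regressors are generated by unknown feedback. Existing guarantees require the smallest eigenvalue of the information matrix to outgrow the logarithm of the largest one. We show that cooperation removes this requirement. A distributed algorithm is constructed with which every sensor almost surely finds the zero set after finitely many observations, provided that each direction either receives more than logarithmic energy at one sensor, or receives infinite energy, however slowly, at $m$ independent or cascaded sensors. The first alternative alone contains the earlier conditions. If the parameter has at most $s$ nonzero entries, then $\min\{m,2s\}$ sensors suffice and only $2s$-sparse directions need excitation. The number $\min\{m,2s\}$ in this condition cannot be lowered for any algorithm. For $n$ independent sensors whose smallest eigenvalues merely diverge, and with no sparsity bound, identification can be guaranteed if and only if $n\ge m$. We also give a closed-form algorithm with an iterated-logarithm error bound, and an example in which our condition holds while the least squares estimates are unbounded.
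\end{abstract}

\section{Introduction}

In distributed identification, several sensors observe systems that share an unknown parameter, and they estimate it by exchanging messages with their neighbors. The usual reason for cooperating is that a direction which one sensor fails to excite may be excited by another. When the parameter is sparse, one also wants to know exactly which of its entries vanish. The LASSO \citep{Tib} and the adaptive LASSO \citep{Zou} are the standard tools for this task. Their classical theory does not cover control systems, where the regressors depend on past outputs and the excitation is often far from persistent.

For regressors of this kind the goal is \emph{set convergence}: almost surely, the estimated zero set is correct from some finite time on. Let $r_t$ be the total energy of the regressors up to time $t$, and let $\lambda_t$ be the smallest eigenvalue of the information matrix. For one sensor, \citet{ZYB} proved set convergence of an adaptive LASSO under the condition
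\begin{equation}\label{GL}
\frac{r_t}{\lambda_t}\sqrt{\frac{\log r_t}{\lambda_t}}\longrightarrow 0 .
\end{equation}
Our starting point is Theorem 3 of \citet{GL}, which gives set convergence over a connected undirected network. It assumes (\ref{GL}) for the pooled regressors, up to initial values and a fixed delay, together with a restriction on the growth of $\log r_t$. For one sensor, \citet{WLXZ} showed that thresholded least squares (LS) needs only
\begin{equation}\label{LW}
\log r_t=o(\lambda_t).
\end{equation}
This is the condition of \citet{LW} for strong consistency of LS. Its cooperative form underlies the theory of distributed LS \citep{XZG}, including the recent extension to models of growing dimension \citep{GXLZ}.

Condition (\ref{LW}) is commonly called the weakest possible, because LS can be inconsistent when $\lambda_t$ has the order of $\log r_t$ \citep[Example 1]{LW}. The plain condition $\lambda_t\to\infty$ is known to give consistency of LS for nonrandom regressors \citep{LRW}, and for almost every parameter under Gaussian noise \citep{Ste}. The first result excludes feedback, and the second says nothing about sparse parameters, which form a null set. Independent trajectories are known to help in a related problem. \citet{TFS} showed that LS attains the prediction risk of independent samples once the number of trajectories exceeds a constant multiple of the dimension. They assume identically distributed trajectories, a small-ball condition and sub-Gaussian noise.

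We show that a network can do without (\ref{LW}), for every parameter and with arbitrary feedback inside each sensor. The contributions are as follows.
\begin{itemize}
\item We prove parameter and set convergence under a new cooperative excitation condition (Theorems \ref{T1} and \ref{T2}). The result applies under the hypotheses of \citet{GL} and under those of \citet{WLXZ}. It also applies when $\min\{m,2s\}$ independent sensors have divergent information, with no rate of divergence and no bound on $r_t$. Here $m$ is the dimension and $s$ bounds the number of nonzero entries.
\item We prove that the number $\min\{m,2s\}$ in our condition is optimal for all $m\ge2$ and all $s$, even for centralized algorithms (Theorem \ref{T3}).
\item For independent sensors with sub-Gaussian noise, we give a closed-form algorithm whose error bound contains $\log\log(t+r_t)$ where the LS bound contains $\log r_t$ (Theorem \ref{T4}).
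\end{itemize}

The method lets each sensor test the parameter along directions chosen by other sensors. It borrows the principle of data splitting \citep{Cox}, and it approximates these directions by slicing a convex set at rational coordinates, a device from computable analysis \citep{LZ}. The lower bounds build on two known mechanisms. One is the averaging feedback of \citet{SK} and \citet{LW}. The other is the explosive autoregression with a repeated root, for which LS is inconsistent \citep{PM,SR}.

Section \ref{S2} formulates the problem. Section \ref{S3} states the algorithms and theorems, and Section \ref{S4} contains the proofs. Section \ref{S5} works out an example, and Section \ref{S6} concludes.

\section{Problem formulation}\label{S2}

\subsection{Basic notations}
The $l$-th entry of $x\in\R^m$ is $x(l)$, and $e_1,\dots,e_m$ is the standard basis. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_\infty$ for the maximum norm. For $A\subseteq\{1,\dots,m\}$, $\R^A$ is the space of vectors that vanish outside $A$, and $\pi_A$ is the orthogonal projection onto it. For a convex set $C$, $\dim C$ is the dimension of its affine hull, $\diam C$ is its diameter (zero if $C$ is empty), and $C-C=\{x-x':x,x'\in C\}$. A nonempty compact convex set has a unique point of least norm. The constants in $O(\cdot)$ may depend on the sample path.

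\subsection{Graph theory}
There are $n$ sensors. At time $t$, sensor $j$ can send to sensor $i$ if $(j,i)$ belongs to a set $\mathcal E_t$ of directed edges, which may be random.

\begin{assumption}\label{A1}
Almost surely, the edges that belong to infinitely many $\mathcal E_t$ form a strongly connected graph on the $n$ sensors.
\end{assumption}

A fixed connected undirected graph is a special case. In our algorithms, a sensor forwards each message that it creates or receives once along each outgoing edge, as soon as that edge is available. Under Assumption \ref{A1}, every message therefore reaches every sensor in finite time.

\subsection{Observation model}
Sensor $i$ observes regressors $\varphi_{k,i}\in\R^m$ and scalar outputs
\begin{equation}\label{model}
y_{k+1,i}=\varphi_{k,i}^T\theta+w_{k+1,i},\qquad k\ge0,
\end{equation}
where $w_{k+1,i}$ is noise and $\theta\in\R^m$ is fixed and unknown. Every sensor is to estimate $\theta$ and find
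\[
H^*=\{l:\theta(l)=0\}.
\]
Let $S^*$ be the complement of $H^*$. Let $s\in\{1,\dots,m\}$ be a known upper bound on $|S^*|$, and put
\[
q=\min\{m,2s\}.
\]
The choice $s=m$ requires no prior knowledge. We use the local quantities
\[
V_{t,i}=\sum_{k=0}^{t-1}\varphi_{k,i}\varphi_{k,i}^T,\qquad
b_{t,i}=\sum_{k=0}^{t-1}\varphi_{k,i}y_{k+1,i},\qquad
r_{t,i}=3+\tr V_{t,i},
\]
and set $r_t=\sum_i r_{t,i}$ and $\lambda_t=\lambda_{\min}(\sum_iV_{t,i})$.

The dependence between sensors is described by giving each sensor $i$ a known integer $\ell(i)$, called its \emph{layer}. The layers are unrelated to the communication graph.

\begin{assumption}\label{A2}
For each $i$ there is a filtration $\{\F_{k,i}\}_{k\ge0}$ to which $\varphi_{k,i}$ and $w_{k,i}$ are adapted, such that for some $\delta>2$
\[
E[w_{k+1,i}\mid\F_{k,i}]=0,\qquad \sup_k E[|w_{k+1,i}|^\delta\mid\F_{k,i}]<\infty\quad\text{a.s.}
\]
Moreover, the whole data sequence $\{\varphi_{k,j},y_{k+1,j}\}_{k\ge0}$ of every sensor $j$ with $\ell(j)<\ell(i)$ is $\F_{0,i}$-measurable.
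\end{assumption}

\begin{remark}\label{R1}
If all sensors are put in one layer, the last requirement is void. Assumption \ref{A2} then follows from the noise assumption of \citet{GL}, and the sensors may be coupled arbitrarily. If the sensors observe mutually independent systems, each satisfying the displayed conditions for its own past, one may take $\ell(i)=i$. Cascades driven by independent noises are also allowed, with signals from lower layers entering the regressors of higher ones. In all cases $\varphi_{k,i}$ may depend in any way on the past of sensor $i$.
\end{remark}

\section{The main results}\label{S3}

\subsection{Parameter convergence}
The residual at the true parameter is $b_{t,i}-V_{t,i}\theta=\sum_{k<t}\varphi_{k,i}w_{k+1,i}$. The logarithm in (\ref{LW}) is the cost of bounding this vector in all directions at once. Along a direction determined by the lower layers, the residual is a scalar martingale transform, and no such cost arises. Our algorithm therefore passes a convex set of candidate parameters up through the layers, and each sensor tests it along chords of the set that it receives.

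For each integer $K\ge1$ and each $A\subseteq\{1,\dots,m\}$ with $|A|=q$, let
\[
B=B(K,A)=\{\beta\in\R^A:\|\beta\|_\infty\le K\}.
\]
From now on $A$ always denotes a set of size $q$, and we omit $(K,A)$ from the notation when it is fixed. The index $K$ is a trial bound for the unknown sizes of the parameter and the noise. Define
\[
f_{\tau,i}(u,\beta)=4|u^T(b_{\tau,i}-V_{\tau,i}\beta)|-u^TV_{\tau,i}u,\qquad
\Lambda_{\tau,i}=4\|b_{\tau,i}\|+8K\sqrt m\,\|V_{\tau,i}\|.
\]
Points of $B$ have norm at most $K\sqrt m$, so
\begin{equation}\label{lip}
|f_{\tau,i}(u,\beta)-f_{\tau,i}(u',\beta)|\le\Lambda_{\tau,i}\|u-u'\|\qquad(\beta\in B,\ u,u'\in B-B).
\end{equation}

\begin{algorithm}\label{Alg1}
Sensor $i$ computes and sends polytopes $C_{t,i}=C_{t,i}(K,A)$, possibly empty, with $C_{t,i}=B$ for $0\le t<K$. Stage $t$ uses only the data up to time $t$, and each of its steps is carried out once its inputs have arrived. Steps 1 and 2 are performed for all $K\le t$ and all $A$.

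\textbf{Step 1:} Form
\[
D_{t,i}=B\cap\bigcap_{j:\,\ell(j)<\ell(i)}C_{t,j}.
\]
A \emph{label} is a triple $\kappa=(J,l,h)$ with $l\in J\subseteq A$ and $h$ a positive integer. For each label with $h\le t$, form
\begin{equation}\label{U}
U^\kappa_{t,i}=\{u\in D_{t,i}-D_{t,i}:\ \pi_Ju=e_l/h\}.
\end{equation}
If this set is nonempty, let $u^\kappa_{t,i}$ be its point of least norm.

\textbf{Step 2:} Let $C_{t,i}$ consist of those $\beta\in C_{t-1,i}\cap D_{t,i}$ that satisfy
\begin{align}
\|(I+V_{t,i})^{-1/2}(b_{t,i}-V_{t,i}\beta)\|_\infty&\le\sqrt{K\log r_{t,i}},\label{cut1}\\
f_{\tau,i}(u^\kappa_{t,i},\beta)&\le K^2h^2+\Lambda_{\tau,i}\diam U^\kappa_{t,i},\label{cut2}
\end{align}
where (\ref{cut2}) is imposed for all $\tau\le t$ and all labels with $h\le t$ and $U^\kappa_{t,i}\ne\emptyset$.

\textbf{Step 3:} Put $C_t(K,A)=\bigcap_iC_{t,i}(K,A)$. Let $K_t$ be the largest $K\le t$ such that $\diam C_t(K,A)\le1/K$ for all $A$. Among the sets $S$ with $|S|\le s$ for which
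\begin{equation}\label{PS}
\R^S\cap\bigcap_{A\supseteq S}C_t(K_t,A)
\end{equation}
is nonempty, take one of smallest size, breaking ties in a fixed order. Let $\beta_t$ be the point of least norm of (\ref{PS}). If $K_t$ or $S$ does not exist, put $\beta_t=0$.

\textbf{Output:} At time $t$, sensor $i$ reports $\xi_{t,i}=\beta_p$, where $p$ is the latest stage that it has completed ($\xi_{t,i}=0$ if there is none), and $H_{t,i}=\{l:\xi_{t,i}(l)=0\}$.
\end{algorithm}

We say that sensor $i$ \emph{excites} a vector $v$ if $\sum_{k\ge0}(v^T\varphi_{k,i})^2=\infty$. It \emph{strongly excites} $v$ if
\[
\limsup_{t\to\infty}\frac{v^TV_{t,i}v}{\log r_{t,i}}=\infty .
\]

\begin{assumption}[Cooperative Excitation Condition]\label{A3}
Almost surely, every $v\neq0$ with at most $q$ nonzero entries satisfies at least one of the following:
\begin{enumerate}
\item[(a)] some sensor strongly excites $v$;
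\item[(b)] $v$ is excited by sensors from at least $q$ different layers.
\end{enumerate}
\end{assumption}

The alternative that holds, and the sensors involved, may depend on $v$ and on the sample path. The algorithm does not need to know them.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A3}, almost surely $K_t\to\infty$ and
\[
\|\beta_t-\theta\|\le 1/K_t\quad\text{for all large }t.
\]
Consequently $\xi_{t,i}\to\theta$ almost surely for every sensor $i$.
\end{theorem}

The proof is in Subsection \ref{P1}.

\subsection{Set convergence}
The following is our main theorem.

\begin{theorem}[Set convergence]\label{T2}
Under Assumptions \ref{A1}--\ref{A3}, there is an almost surely finite time $T_0$ such that Algorithm \ref{Alg1} gives
\[
H_{t,i}=H^*\qquad\text{for all }t\ge T_0\text{ and all }i\in\{1,\dots,n\}.
\]
\end{theorem}

The proof is in Subsection \ref{P2}. Taking $\ell(i)=i$ gives a statement in which no growth rate appears.

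\begin{corollary}\label{C1}
Let Assumption \ref{A1} hold, and let the sensors observe independent systems as in Remark \ref{R1}. If almost surely $\lambda_{\min}(V_{t,i})\to\infty$ for at least $\min\{m,2s\}$ sensors, then the conclusions of Theorems \ref{T1} and \ref{T2} hold.
\end{corollary}

\begin{remark}
For every $v$,
\[
\sum_i\frac{v^TV_{t,i}v}{\log r_{t,i}}\ge\|v\|^2\frac{\lambda_t}{\log r_t}.
\]
Hence (a) holds for all $v\ne0$ as soon as (\ref{LW}) holds along a subsequence. Also, (\ref{GL}) implies (\ref{LW}). With one layer and $s=m$, Theorem \ref{T2} thus gives set convergence under the hypotheses of \citet[Theorem 3]{GL}, without their growth restriction, and under those of \citet{WLXZ}. The main advance is alternative (b), which allows $\lambda_t/\log r_t\to0$. No single sensor has to excite all directions, and if $2s<m$ the pooled information matrix may be singular at all times.
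\end{remark}

\begin{remark}
Moments of order $\delta>2$ are used only for (\ref{cut1}), which in turn is used only for (a). If (b) holds for all the vectors in Assumption \ref{A3}, one may delete (\ref{cut1}), and the same proofs work with $\delta=2$.
\end{remark}

\subsection{Sharpness of the excitation condition}
A \emph{rule} is any sequence of measurable maps that assign a set $H_t\subseteq\{1,\dots,m\}$ to the data of all sensors up to time $t$. It \emph{succeeds} on a system if almost surely $H_t=H^*$ for all large $t$.

\begin{theorem}\label{T3}
Let $m\ge2$ and $n=m-1$.
\begin{enumerate}
\item[(i)] For every $s\in\{1,\dots,m\}$ there is an assignment of layers for which no rule succeeds on all systems that satisfy $|S^*|\le s$, Assumption \ref{A2}, and Assumption \ref{A3} with $q-1$ layers in place of $q$ layers in (b).
\item[(ii)] No rule succeeds on all systems in which $\theta\in\R^m$ is arbitrary, the sensors are independent and identically distributed, Assumption \ref{A2} holds with $\ell(i)=i$ and i.i.d.\ Gaussian noise, and $\lambda_{\min}(V_{t,i})\to\infty$ almost surely for every $i$.
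\end{enumerate}
\end{theorem}

The proof is in Subsection \ref{P3}.

\begin{remark}
A rule for fewer sensors is also a rule for $m-1$ sensors. By Corollary \ref{C1} and part (ii), for $s=m$ and $n$ independent sensors with divergent smallest eigenvalues, a rule that always succeeds therefore exists exactly when $n\ge m$. Part (ii) also shows that (b) must count layers and not sensors. Giving copies of the same data to any number of further sensors preserves Assumption \ref{A2} with one layer, and adds no information.
\end{remark}

\subsection{Analysis of the convergence rate}
Algorithm \ref{Alg1} enumerates subsets of the coordinates, and its messages grow with time. It is much more expensive than diffusion LS. Under a stronger noise assumption and a very slow growth condition, the same idea reduces to Gaussian elimination with complete pivoting, in which each pivot is supplied by a different sensor.

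\begin{assumption}\label{A4}
We have $n\ge m$. For each $i$ there is a filtration $\{\F_{k,i}\}_{k\ge0}$ to which $\varphi_{k,i}$ and $w_{k,i}$ are adapted, such that the data sequences of all other sensors are $\F_{0,i}$-measurable and
\[
E[\exp(\alpha w_{k+1,i})\mid\F_{k,i}]\le\exp(\alpha^2\sigma^2/2)\qquad(\alpha\in\R,\ k\ge0)
\]
for a constant $\sigma>0$, which need not be known.
\end{assumption}

This covers independent feedback systems driven by Gaussian white noise or by bounded martingale differences.

\begin{algorithm}\label{Alg2}
At the times $t=2^p$, $p\ge1$, each sensor $i$ sends $(V_{t,i},b_{t,i})$. A sensor that holds all $n$ pairs proceeds as follows.

\textbf{Step 1:} Put $L_1=\R^m$. For $a=1,\dots,m$, let $\Pi_a$ be the orthogonal projection onto $L_a$. Choose $(i_a,l_a)$ to maximize $e_l^T\Pi_aV_{t,i}\Pi_ae_l$ over all $l$ and all $i\notin\{i_1,\dots,i_{a-1}\}$, breaking ties in a fixed order. Set
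\begin{equation}\label{piv}
u_a=\Pi_ae_{l_a},\qquad d_a=(u_a^TV_{t,i_a}u_a)^{1/2},\qquad L_{a+1}=\{v\in L_a:u_a^TV_{t,i_a}v=0\}.
\end{equation}

\textbf{Step 2:} If some $d_a$ is zero, put $\beta_t=0$ and stop. Otherwise solve for $\hat\theta_t$ the equations
\begin{equation}\label{IV}
u_a^T(b_{t,i_a}-V_{t,i_a}\hat\theta_t)=0,\qquad a=1,\dots,m.
\end{equation}

\textbf{Step 3:} Put $\epsilon_t=\sqrt{\log\log(t+r_t)}/\min_ad_a$. Obtain $\beta_t$ from $\hat\theta_t$ by setting to zero all entries of modulus at most $\sqrt{\epsilon_t}$. The outputs $\xi_{t,i}$ and $H_{t,i}$ are formed as in Algorithm \ref{Alg1}.
\end{algorithm}

Up to time $t$, each edge carries $O(nm^2\log t)$ real numbers in total. For a unit vector $v$, let $\mu_t(v)$ be the $m$-th largest of the $n$ numbers $v^TV_{t,i}v$, and put $\mu_t=\min_{\|v\|=1}\mu_t(v)$.

\begin{theorem}\label{T4}
Let Assumptions \ref{A1} and \ref{A4} hold, and suppose that $\log\log(t+r_t)=o(\mu_t)$ almost surely. Then, almost surely, Algorithm \ref{Alg2} gives $H_{t,i}=H^*$ for all $i$ and all large $t$, and along the update times $t=2^p$,
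\[
\|\beta_t-\theta\|=O\left(\sqrt{\frac{\log\log(t+r_t)}{\mu_t}}\right).
\]
\end{theorem}

The proof is in Subsection \ref{P4}. The theorem applies, for instance, when $r_t$ grows polynomially and $\mu_t$ has the order of $\log t$, which is the scale of the counterexample of \citet{LW}.

\section{Proofs of the main results}\label{S4}

We begin with four lemmas. Write
\[
N_{t,i}=b_{t,i}-V_{t,i}\theta=\sum_{k<t}\varphi_{k,i}w_{k+1,i}.
\]
The first lemma is Lemma 1 of \citet{LW}, applied after prefixing $m$ noiseless observations with regressors $e_1,\dots,e_m$.

\begin{lemma}[\citealp{LW}]\label{L1}
Under Assumption \ref{A2}, for each $i$, almost surely
\[
N_{t,i}^T(I+V_{t,i})^{-1}N_{t,i}=O(\log r_{t,i}).
\]
\end{lemma}

The second rests on a line-crossing inequality of the type due to \citet{DS}. We include a proof.

\begin{lemma}\label{L2}
Let Assumption \ref{A2} hold and fix $i$. Let $u_1,u_2,\dots$ be $\F_{0,i}$-measurable random vectors, and let $M_j>0$ be constants with $\sum_j1/M_j<\infty$. Then almost surely, for all but finitely many $j$,
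\[
f_{\tau,i}(u_j,\theta)\le M_j\qquad\text{for all }\tau .
\]
\end{lemma}

\begin{proof}
Drop the index $i$. Fix an integer $R\ge1$ and put $\bar w_{k+1}=w_{k+1}1\{E[w_{k+1}^2\mid\F_k]\le R\}$. For fixed $j$, define
\[
x_k=u_j^T\varphi_k,\qquad c_k=M_j+\sum_{l=0}^kx_l^2,\qquad c_{-1}=M_j,\qquad Z_\tau=\sum_{k<\tau}\frac{x_k\bar w_{k+1}}{c_k}.
\]
The coefficients $x_k/c_k$ are $\F_k$-measurable, and $x_k^2/c_k^2\le1/c_{k-1}-1/c_k$. So $Z$ is a martingale with $EZ_\tau^2\le R/M_j$, and the maximal inequality gives
\[
P\Big(\sup_\tau|Z_\tau|>\tfrac18\Big)\le 64R/M_j.
\]
By the Borel--Cantelli lemma, almost surely $\sup_\tau|Z_\tau|\le1/8$ for all but finitely many $j$. For such $j$, summation by parts yields
\[
\Big|\sum_{k<\tau}x_k\bar w_{k+1}\Big|
=\Big|c_{\tau-1}Z_\tau-\sum_{k=1}^{\tau-1}(c_k-c_{k-1})Z_k\Big|
\le\frac{c_{\tau-1}}4=\frac{M_j+u_j^TV_\tau u_j}{4}.
\]
On almost every path there is an $R$ for which $\bar w_k=w_k$ for all $k$. The left side is then $|u_j^TN_\tau|$, and the claim follows.
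\end{proof}

The third lemma shows that for large $K$ the true parameter is never removed. It needs no excitation.

\begin{lemma}\label{L3}
Under Assumption \ref{A2}, there is an almost surely finite $K^*$ such that $\theta\in C_{t,i}(K,A)$ for all $K\ge K^*$, all $A\supseteq S^*$, and all $t$ and $i$.
\end{lemma}

\begin{proof}
Fix $i,K,A$ and a label $\kappa$, and use (\ref{U}) to define $U^\kappa_{t,i}$ for all $t\ge0$. These sets are compact and convex, and they decrease with $t$. Let $u_*=u_*(i,K,A,\kappa)$ be the point of least norm in the intersection of the nonempty ones, and let $u_*=0$ if all are empty. Then
\begin{equation}\label{near}
u_*\in U^\kappa_{t,i}\quad\text{and}\quad\|u_*-u^\kappa_{t,i}\|\le\diam U^\kappa_{t,i}\qquad\text{whenever }U^\kappa_{t,i}\ne\emptyset .
\end{equation}

We check that $u_*$ is $\F_{0,i}$-measurable. Emptiness, the diameter and the point of least norm of a polytope are semialgebraic, hence Borel, functions of the coefficients of its defining inequalities. By induction, the event $\{U^\kappa_{t,i}\ne\emptyset\}$ and the vector $u^\kappa_{t,i}$ are determined measurably by the data of the layers below $\ell(i)$. If there is a last nonempty set, $u_*$ is its point of least norm. If all the sets are nonempty, every cluster point of $u^\kappa_{t,i}$ lies in their intersection and has norm at most $\|u_*\|$, so $u^\kappa_{t,i}\to u_*$. This proves measurability.

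For each $i$, apply Lemma \ref{L2} to the countable family $u_*(i,K,A,\kappa)$ with the constants $K^2h^2$. Their reciprocals are summable, since $(A,J,l)$ takes finitely many values. The finitely many exceptions involve only finitely many values of $K$. Hence there is an almost surely finite $K^*$ such that
\[
f_{\tau,i}(u_*,\theta)\le K^2h^2\qquad\text{for all }K\ge K^*\text{ and all }i,A,\kappa,\tau .
\]
Enlarge $K^*$ so that $K^*\ge\|\theta\|_\infty$ and so that $\theta$ satisfies (\ref{cut1}) for all $K\ge K^*$, $t$ and $i$. This is possible by Lemma \ref{L1}, as $\log r_{t,i}\ge1$.

Now let $K\ge K^*$ and $A\supseteq S^*$. Then $\theta\in B$, and (\ref{lip}) and (\ref{near}) show that $\theta$ satisfies every inequality (\ref{cut2}). Each $C_{t,i}$ is the subset of $B$ defined by inequalities (\ref{cut1}) and (\ref{cut2}) of various sensors and stages, so it contains $\theta$.
\end{proof}

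The fourth lemma is deterministic. It shows that a sensor which excites a surviving chord lowers the dimension of the candidate set. For fixed $(K,A)$, put
\[
C_{\infty,i}=\bigcap_tC_{t,i},\qquad D_{\infty,i}=\bigcap_tD_{t,i}.
\]
These sets are compact and convex, and $C_{\infty,i}\subseteq D_{\infty,i}$.

\begin{lemma}\label{L4}
Fix a sample path and $K,A,i$. Let $v\in C_{\infty,i}-C_{\infty,i}$ be nonzero. Then:
\begin{enumerate}
\item[1)] sensor $i$ does not strongly excite $v$;
\item[2)] if sensor $i$ excites $v$, then $\dim C_{\infty,i}\le\dim D_{\infty,i}-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $i$, and write $C=C_\infty$ and $D=D_\infty$.

1) Apply (\ref{cut1}) to two points of $C$ whose difference is $v$. For $t\ge K$ this gives
\[
\|(I+V_t)^{-1/2}V_tv\|^2\le4mK\log r_{t,i}.
\]
Since $x^2/(1+x)\ge x-1$ for $x\ge0$, we obtain $v^TV_tv\le\|v\|^2+4mK\log r_{t,i}$.

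2) Suppose that $\dim C=\dim D$. Then $C-C$ and $D-D$ span the same subspace $L\subseteq\R^A$, and $v\in L$. Choose $J\subseteq A$ such that $\pi_J$ maps $L$ bijectively onto $\R^J$. The vectors $v_l\in L$ with $\pi_Jv_l=e_l$, $l\in J$, form a basis of $L$. The vectors that the sensor does not excite form a linear subspace, and $v$ lies outside it. So the sensor excites some $v_l$.

The set $C-C$ is convex, symmetric and spans $L$, so it is a neighborhood of $0$ in $L$. Choose a positive integer $h$ with $u=v_l/h\in C-C$, and let $\kappa=(J,l,h)$. By compactness,
\[
\bigcap_t(D_t-D_t)=D-D\subseteq L.
\]
As $\pi_J$ is injective on $L$, the decreasing compact sets $U^\kappa_t$ have intersection $\{u\}$. Therefore $\diam U^\kappa_t\to0$ and $u^\kappa_t\to u$. Fixing $\tau$ and letting $t\to\infty$ in (\ref{cut2}), we get
\[
4|u^T(b_\tau-V_\tau\beta)|\le K^2h^2+u^TV_\tau u\qquad\text{for all }\beta\in C\text{ and all }\tau .
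\]
Write $u=\beta-\beta'$ with $\beta,\beta'\in C$. Then
\[
u^TV_\tau u=u^T(b_\tau-V_\tau\beta')-u^T(b_\tau-V_\tau\beta)\le\tfrac12\big(K^2h^2+u^TV_\tau u\big).
\]
Thus $u^TV_\tau u\le K^2h^2$ for all $\tau$. This is impossible, because the sensor excites $u$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}\label{P1}
\begin{proof}
Fix a path on which the properties in Assumptions \ref{A1} and \ref{A3} and in Lemma \ref{L3} hold. We claim that for every $(K,A)$, the set $\bigcap_iC_{\infty,i}$ has at most one point.

Suppose that it has two, and let $v$ be their difference. Then $v\in\R^A$ has at most $q$ nonzero entries. By part 1) of Lemma \ref{L4}, no sensor strongly excites $v$. By Assumption \ref{A3}, $v$ is excited by sensors $i_1,\dots,i_q$ with $\ell(i_1)<\dots<\ell(i_q)$. The construction gives
\[
B\supseteq D_{\infty,i_1}\supseteq C_{\infty,i_1}\supseteq D_{\infty,i_2}\supseteq C_{\infty,i_2}\supseteq\dots\supseteq D_{\infty,i_q}\supseteq C_{\infty,i_q}.
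\]
Since $\dim B=q$, applying part 2) of Lemma \ref{L4} to each of these sensors gives $\dim C_{\infty,i_q}\le0$. But this set contains two points, so the claim is proved.

For fixed $(K,A)$, the compact sets $C_t(K,A)$ thus decrease to a set with at most one point, and their diameters tend to zero. There are finitely many $A$, so every fixed $K$ meets the requirement of Step 3 for all large $t$. Hence $K_t\to\infty$.

Let $t$ be so large that $K_t\ge K^*$. By Lemma \ref{L3}, the set (\ref{PS}) with $S=S^*$ contains $\theta$. So Step 3 selects a set $S_t$, and
\begin{equation}\label{size}
\beta_t\in\R^{S_t},\qquad |S_t|\le|S^*|\le s .
\end{equation}
Since $|S_t\cup S^*|\le q$, some $A$ contains $S_t\cup S^*$. Both $\beta_t$ and $\theta$ lie in $C_t(K_t,A)$, and hence $\|\beta_t-\theta\|\le1/K_t$.

Finally, induction on the stages and layers, together with Assumption \ref{A1}, shows that every polytope is computed and delivered to all sensors in finite time. So the latest stage completed by each sensor tends to infinity, and $\xi_{t,i}\to\theta$.
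\end{proof}

\subsection{Proof of Theorem \ref{T2}}\label{P2}
\begin{proof}
Work on the same path. For all large $t$ we have $K_t\ge K^*$ and $1/K_t<|\theta(l)|$ for every $l\in S^*$. By Theorem \ref{T1}, $\beta_t(l)\ne0$ for every $l\in S^*$. By (\ref{size}), $\beta_t$ has at most $|S^*|$ nonzero entries. Its zero set is therefore exactly $H^*$. There are finitely many sensors and the stage reported by each tends to infinity, which gives $T_0$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}\label{P3}
\begin{proof}
(i) We construct one law for the data that is a mixture of admissible systems in two ways, with different zero sets. Note that $q\ge2$.

Let $\gamma_1,\dots,\gamma_q$ and $g_{k,l}$ ($k\ge1$, $1\le l\le m$) be independent standard Gaussian variables, and put $\gamma_l=0$ for $l>q$. Define
\[
z_{k,l}=\gamma_l+g_{k,l},\qquad
\hat\gamma_{k,l}=\frac1{k+1}\sum_{j=1}^kz_{j,l},\qquad
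\nu_{k+1,l}=z_{k+1,l}-\hat\gamma_{k,l}.
\]
Call $\{z_{k,l}\}_{k\ge1}$ the $l$-th stream. The streams are independent, and $\hat\gamma_{k,l}\to\gamma_l$ almost surely. For $l\le q$ we have $\hat\gamma_{k,l}=E[\gamma_l\mid z_{1,l},\dots,z_{k,l}]$. Hence $\nu_{k+1,l}$ is a centered Gaussian variable of variance at most $2$, independent of $z_{1,l},\dots,z_{k,l}$.

Number the sensors $2,\dots,m$, and put sensor $l$ in layer $\min\{l,q\}$. Let $l'\in\{1,2\}$ have the same parity as $l$. The data are
\begin{align*}
\varphi_{k,2}&=\hat\gamma_{k,2}e_1+\hat\gamma_{k,1}e_2, &
y_{k+1,2}&=\hat\gamma_{k,1}\hat\gamma_{k,2}+\hat\gamma_{k,2}\nu_{k+1,1}+\hat\gamma_{k,1}\nu_{k+1,2},\\
\varphi_{k,l}&=\gamma_{l'}e_l-\hat\gamma_{k,l}e_{l'}, &
y_{k+1,l}&=\gamma_{l'}\nu_{k+1,l}\qquad(3\le l\le q),\\
\varphi_{k,l}&=e_l, & y_{k+1,l}&=g_{k+1,l}\qquad(q<l\le m).
\end{align*}
Put $\theta^{\rm o}=\sum_{l\text{ odd}}\gamma_le_l$ and $\theta^{\rm e}=\sum_{l\text{ even}}\gamma_le_l$. Each has at most $\lceil q/2\rceil\le s$ nonzero entries.

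Condition on $\theta^{\rm o}$ and regard it as the parameter. The noises $w_{k+1,l}=y_{k+1,l}-\varphi_{k,l}^T\theta^{\rm o}$ are
\[
w_{k+1,2}=\hat\gamma_{k,2}g_{k+1,1}+\hat\gamma_{k,1}\nu_{k+1,2},\qquad
w_{k+1,l}=\begin{cases}\gamma_1g_{k+1,l},&3\le l\le q,\ l\text{ odd},\\ \gamma_2\nu_{k+1,l},&3\le l\le q,\ l\text{ even},\\ g_{k+1,l},&l>q.\end{cases}
\]
Let $\F_{k,2}$ be generated by streams $1$ and $2$ up to time $k$. For $l\ge3$, let $\F_{k,l}$ be generated by stream $l$ up to time $k$ and all the other streams in full. The conditioning leaves the even streams and the variables $g_{k,l}$ unchanged in law. So $w_{k+1,l}$ is conditionally centered Gaussian given $\F_{k,l}$, and its conditional variance is almost surely bounded in $k$. The data of the layers below sensor $l$ do not involve stream $l$. Thus Assumption \ref{A2} holds. By symmetry, it also holds when we condition on $\theta^{\rm e}$ and regard that as the parameter.

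Next we check the excitation. Almost surely the regressors converge, and their $m-1$ limits are linearly independent and orthogonal to $v_0=\theta^{\rm o}-\theta^{\rm e}$. If $v$ is not a multiple of $v_0$, then for some sensor $l$ both $v^TV_{t,l}v$ and $r_{t,l}$ grow linearly, so (a) holds. For $2\le l\le q$, conditionally on $\gamma_1,\dots,\gamma_q$, direct substitution gives
\[
v_0^T\varphi_{k,l}=\frac{cW_k+c'}{k+1},
\]
where $c\ne0$ and $c'$ are constants and $W_k$ is a standard Gaussian random walk. The variables $X_k=W_k/(k+1)$ satisfy $\sum_kX_k^2=\infty$ almost surely. Indeed, suppose that the sum is bounded on an event $G$ of positive probability. Since $X_k$ is centered Gaussian, $E[X_k^21_G]\ge c''EX_k^2$, with $c''>0$ depending only on $P(G)$. This contradicts $\sum_kEX_k^2=\infty$. Hence $v_0$ is excited by the sensors $2,\dots,q$, which lie in $q-1$ different layers.

Almost every conditional system of either kind therefore belongs to the class in (i). Suppose that a rule succeeds on this class. Integrating over $\theta^{\rm o}$ shows that $H_t$ almost surely settles on the zero set of $\theta^{\rm o}$. Integrating over $\theta^{\rm e}$ shows that it almost surely settles on the zero set of $\theta^{\rm e}$. These sets differ, a contradiction.

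(ii) Let $v\in\R^m$ be zero or a unit vector. Let the $m-1$ sensors observe independent copies of
\[
x_{k+1}=\big(2I-\tfrac32vv^T\big)x_k+\big(I-\tfrac12vv^T\big)g_{k+1},\qquad x_0=0,
\]
where the $g_k$ are i.i.d.\ $\mathcal N(0,I)$, with $\varphi_k=x_k$ and $y_{k+1}=x_{k+1}(1)$. This is (\ref{model}) with i.i.d.\ Gaussian noise and
\[
\theta=2e_1-\tfrac32v(1)v,
\]
and Assumption \ref{A2} holds with $\ell(i)=i$. For $v=0$ we have $H^*=\{2,\dots,m\}$. For almost every unit vector $v$ we have $H^*=\emptyset$.

Use an orthonormal basis, containing $v$ if $v\ne0$. The coordinates of $x_k$ are then independent. The coordinate along $v$ obeys $\eta_{k+1}=(\eta_k+\varepsilon_{k+1})/2$, and the others obey $\chi_{k+1}=2\chi_k+\varepsilon_{k+1}$, each with its own standard Gaussian white noise $\varepsilon$ and zero initial value. With $c_k=(2^k-2^{-k})/\sqrt3$, we have for $k\le j$
\[
E\eta_k\eta_j=\frac{2^{k-j}(1-4^{-k})}3,\qquad
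E\chi_k\chi_j=\frac{2^{k+j}(1-4^{-k})}3=E\eta_k\eta_j+c_kc_j .
\]
So the whole trajectory can be realized as
\begin{equation}\label{rep}
x_k=\bar\eta_k+c_kz,\qquad z\sim\mathcal N(0,I-vv^T),
\end{equation}
where $\bar\eta$ consists of $m$ independent copies of $\eta$ and is independent of $z$. The law of $\bar\eta$ is rotation invariant and does not depend on $v$.

Almost surely $t^{-1}\sum_{k<t}\bar\eta_k\bar\eta_k^T\to I/3$. On this event every $u\ne0$ is excited: either $u^Tz=0$ and $u^Tx_k=u^T\bar\eta_k$, or $u^Tz\ne0$ and $|u^Tx_k|\to\infty$. Monotonicity in $t$ and compactness of the unit sphere give $\lambda_{\min}(V_{t,i})\to\infty$. So all these systems belong to the class in (ii).

Let $Z$ be the $m\times(m-1)$ matrix whose columns are the vectors $z$ of the sensors. We compare the case $v=0$ with the case in which one $v$, common to all sensors, is drawn uniformly from the unit sphere. In both cases the law of $Z$ is invariant under left multiplication by orthogonal matrices. Hence $Z$ has the law of
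\[
Q\begin{pmatrix}(Z^TZ)^{1/2}\\0\end{pmatrix},
\]
where $Q$ is an independent Haar-distributed orthogonal matrix. The matrix $Z^TZ$ is Wishart of order $m-1$, with $m$ degrees of freedom in the first case and $m-1$ in the second. Both laws have strictly positive densities on the positive definite cone. So the two laws of $Z$ have the same null sets, and by (\ref{rep}) the two laws of the complete data have the same null sets.

A rule that succeeds for $v=0$ therefore settles on $\{2,\dots,m\}$ almost surely for almost every unit vector $v$. It fails for those $v$.
\end{proof}

\subsection{Proof of Theorem \ref{T4}}\label{P4}
\begin{proof}
Let $t=2^p$. Since $\dim L_a\ge m-a+1$, the space $L_a$ contains a unit vector $v$. At least $m$ sensors satisfy $v^TV_{t,i}v\ge\mu_t$, and one of them is not among $i_1,\dots,i_{a-1}$. For that sensor $\tr(\Pi_aV_{t,i}\Pi_a)\ge\mu_t$. Hence
\begin{equation}\label{dlow}
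d_a^2\ge\mu_t/m,\qquad a=1,\dots,m .
\end{equation}
As $\mu_t\to\infty$, we may assume that all $d_a\ge1$.

Put $G_{ac}=u_a^TV_{t,i_a}u_c$. For $c>a$ we have $u_c\in L_{a+1}$, so $G_{ac}=0$. Also $G_{aa}=d_a^2$. Thus $G$ is invertible, the $u_c$ form a basis, and (\ref{IV}) has a unique solution. For $c<a$, the pair $(i_a,l_c)$ was available at step $c$, so $u_c^TV_{t,i_a}u_c\le d_c^2$. The Cauchy--Schwarz inequality gives $|G_{ac}|\le d_ad_c$.

Write $\hat\theta_t-\theta=\sum_cx_cu_c$ and $\zeta_t=\max_a|u_a^TN_{t,i_a}|/d_a$. Equation (\ref{IV}) reads $\sum_{c\le a}G_{ac}x_c=u_a^TN_{t,i_a}$, so
\[
d_a|x_a|\le\zeta_t+\sum_{c<a}d_c|x_c|.
\]
By induction $d_a|x_a|\le2^{a-1}\zeta_t$. Since $\|u_c\|\le1$,
\begin{equation}\label{err}
\|\hat\theta_t-\theta\|\le2^m\zeta_t/\min_ad_a .
\end{equation}

The choice of pivots depends on all sensors, so we bound $\zeta_t$ by a union over the possible choices. Fix $p$ and a nonrandom list $(i_1,l_1,\dots,i_a,l_a)$ with $a\le m$ and distinct sensors. Let $u$ be the vector $u_a$ that (\ref{piv}) produces when these choices are imposed, and put $i=i_a$. Then $u$ is a Borel function of $V_{t,i_1},\dots,V_{t,i_{a-1}}$, so it is $\F_{0,i}$-measurable. By Assumption \ref{A4},
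\[
\exp\big(\alpha u^TN_{\tau,i}-\alpha^2\sigma^2u^TV_{\tau,i}u/2\big),\qquad\tau\ge0,
\]
is a supermartingale starting at $1$. For $R>0$ and $x\ge0$, Markov's inequality with $\alpha=\pm\sqrt{2x/R}/\sigma$ gives
\[
P\big(|u^TN_{t,i}|>\sigma\sqrt{2Rx},\ u^TV_{t,i}u\le R\big)\le2\exp(-x).
\]
Take $R=2^j$ and $x=2\log(jp)$. The bounds are summable over $j,p\ge1$ and over the finitely many lists. So almost surely, for all large $p$, none of these events occurs.

Apply this to the lists actually chosen, with the least $j\ge1$ such that $2^j\ge d_a^2$. Then $2^j\le2d_a^2\le2r_t$, and we obtain
\[
\zeta_t^2\le8\sigma^2\log\big(p(1+\log_2r_t)\big)=O\big(\log\log(t+r_t)\big).
\]
By (\ref{err}), $\|\hat\theta_t-\theta\|=O(\epsilon_t)$. By (\ref{dlow}), $\epsilon_t^2\le m\log\log(t+r_t)/\mu_t\to0$. The threshold $\sqrt{\epsilon_t}$ therefore tends to zero and eventually exceeds the error. For large $p$, Step 3 thus removes exactly the entries in $H^*$, and $\|\beta_t-\theta\|\le\|\hat\theta_t-\theta\|$. By Assumption \ref{A1}, the stage reported by each sensor tends to infinity, which completes the proof.
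\end{proof}

\section{An example}\label{S5}

The following example shows that the hypotheses of Corollary \ref{C1} do not make LS consistent, however many independent sensors are pooled.

\begin{example}
Let $m=2$, $n\ge2$ and $\theta=(0,1)^T$, and let all $w_{k,i}$ be independent $\mathcal N(0,1)$. For $j\ge0$, sensor $i$ uses the output feedback
\[
\varphi_{2j,i}=(j!,\,0)^T,\qquad \varphi_{2j+1,i}=(j!,\,x_{j,i})^T,\qquad x_{j,i}=1\{y_{2j+1,i}>c_j\}.
\]
Here $c_j$ is defined by $P(\mathcal N(0,1)>c_j)=p_j=1/((j+3)\log(j+3))$, so that $c_j\sim\sqrt{2\log j}$.
\end{example}

1) Since $y_{2j+1,i}=w_{2j+1,i}$, the $x_{j,i}$ are independent Bernoulli variables, and $\sum_{k\le j}x_{k,i}\sim\log\log j$ almost surely. Each sensor excites every $v$ with $v(1)\ne0$ at the even times, and excites $e_2$ at the odd times. Hence $\lambda_{\min}(V_{t,i})\to\infty$. By Corollary \ref{C1}, over any network satisfying Assumption \ref{A1}, Algorithm \ref{Alg1} converges to $\theta$ and finds $H^*=\{1\}$ in finite time. On the other hand, $\lambda_t=O(\log\log t)$, while $\log r_t$ has the order of $t\log t$. So (\ref{GL}) and (\ref{LW}) both fail.

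2) Let $\theta^{\rm LS}_t=(\sum_iV_{t,i})^{-1}\sum_ib_{t,i}$. Apart from initialization, this is the distributed LS estimate on the complete graph with equal weights. For $t=2j+2$, with sums over all $i$ and all $k\le j$, put
\[
X_j=\sum x_{k,i},\quad F_j=\sum k!\,x_{k,i},\quad G_j=\sum k!\,(w_{2k+1,i}+w_{2k+2,i}),\quad R_j=2\sum (k!)^2 .
\]
Then $X_j\sim n\log\log j$ and $R_j\sim2n(j!)^2$. For large $j$, the normal equations give
\[
\theta^{\rm LS}_t(2)-1=\frac{\sum x_{k,i}w_{2k+2,i}-F_jG_j/R_j}{X_j-F_j^2/R_j}.
\]
The denominator lies in $(0,X_j]$. The first term of the numerator is $o(X_j)$ by the strong law of large numbers.

Consider the event that $w_{2j+1,1}>c_j$ and that the other $2n-1$ noises with time index $2j+1$ or $2j+2$ are nonnegative. These events are independent and have probabilities $2^{1-2n}p_j$, so almost surely infinitely many of them occur. Along them $F_j\ge j!$. Also $G_j\ge j!\,(c_j-o(1))$, because $|w_{k,i}|=O(\sqrt{\log k})$ and $\sum_{k<j}k!=O(j!/j)$. Along this subsequence,
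\[
\theta^{\rm LS}_t(2)-1\le-(1+o(1))\frac{\sqrt{2\log j}}{2n^2\log\log j}\longrightarrow-\infty .
\]
Thus the LS estimates are almost surely unbounded.

\section{Concluding remarks}\label{S6}

We have shown that a network can identify the zero entries of a parameter under unknown feedback when its information diverges arbitrarily slowly. A direction without strong excitation needs only to be excited in $\min\{m,2s\}$ layers, and no algorithm can lower this number. Cooperation therefore does more than supply missing directions: it also removes the logarithmic requirement that feedback imposes on LS. Two questions remain open. The first is whether Theorem \ref{T2} can be achieved by a recursive algorithm with messages of fixed size. The second is whether the layers can be learned from the data.

\end{document}
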